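\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Proof of Hunt's Upper Bound on First Hitting Times
in Consensus Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a consensus model on a finite network, the speed with which a set of
stubborn nodes imposes its value can be measured by the sum of the expected
first hitting times of a random walk to that set. For irreducible reversible
walks without self-loops, Hunt bounded this sum in terms of a bottleneck ratio,
the number of uncovered edges, and an accessibility measure for each remaining
node. We prove the bound by adding the probabilities of one family of disjoint
events for the stationary walk. The argument uses only stationarity and the
Markov property at fixed times. It applies to every finite irreducible chain,
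reversible or not, and every nonempty proper set of stubborn nodes. It also
replaces the number of uncovered edges by a factor that exceeds neither that
number nor one.
\end{abstract}

\section{Introduction}\label{S:intro}
In DeGroot's model \cite{DeGroot}, the agents of a network repeatedly replace
their values by weighted averages of their neighbors' values. If the agents in
a set $A$ are stubborn and never update, the time the others need to approach
equilibrium is governed by the time an associated random walk needs to reach
$A$. Borkar, Nair and Sanketh \cite{Borkar} accordingly proposed choosing $A$
to minimize $F(A)$, the sum of the expected first hitting times to $A$, and
showed that $F$ is supermodular. Clark et al.\ \cite{Clark} studied a related
objective for leader selection, and Hunt \cite{Hunt17} analyzed an extension of
the greedy algorithm for minimizing $F$.

Our subject is the main new result of Hunt's subsequent paper \cite{Hunt18},
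its Corollary~1, which bounds $F(A)$ for a general set $A$ by features of the
graph and the walk. The proof there, the only one we know of, first writes the
hitting time as a sum of edge crossing counts. It then compares each count
under two initial distributions, using a connectivity lemma and the strong
Markov property. Finally it invokes a formula of Basu, Hermon and Peres
\cite{Basu} for reversible chains.

The proof in section~\ref{S:general} needs no crossing counts, no hitting time
formula and no reversibility. We observe the stationary walk during a single
step and compute the probability that this step lies outside $A$ and that a
given node $i$ has been visited since the walker last left $A$. Discarding the
condition on $i$ can only increase this probability, and that inequality is the
bound.

The ingredients have antecedents. Decomposing a stationary process at its last
visit to a set is the classical route to Kac's return time formula \cite{Kac}
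(see also \cite[Chapter~2]{AldousFill}). The accessibility measure, and the
idea of cutting the walk at its first visit to $i$, come from \cite{Hunt18}.
Our contribution is to make both cuts in one computation.
Section~\ref{S:quality} discusses the accuracy of the resulting bound, and
section~\ref{S:connections} relates it to Kac's formula and to known resistance
estimates. Neither section is needed for the proof.

\section{Notation}\label{S:notation}
Let $P$ be the transition matrix of an irreducible Markov chain on a set $V$ of
$N$ nodes, and let $\pi$ be its stationary distribution. The edges of the
underlying graph are the pairs $(x,y)$ with $P(x,y)>0$. Self-loops, which are
excluded in \cite{Hunt18}, are permitted here and count as edges.

We write $\mathbb{P}_i,\mathbb{E}_i$ for the walk $(X_t)_{t\ge0}$ started at a
node $i$, and $\mathbb{P}_\mu,\mathbb{E}_\mu$ for the walk with initial
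distribution $\mu$. The first hitting time of a set $A$ is
$T_A=\min\{t\ge0: X_t\in A\}$, and $T_i=T_{\{i\}}$. Without a subscript,
$\mathbb{P}$ refers to the stationary walk $(X_t)_{t\in\mathbb{Z}}$, in which
every $X_t$ has distribution $\pi$.

\section{Problem Setting}\label{S:setting}
Fix a nonempty proper subset $A$ of $V$ and put $B=V\setminus A$. The function
to be bounded is
\[
F(A)=\sum_{i\in B}\mathbb{E}_i[T_A].
\]
An edge is \emph{uncovered} if both its endpoints lie in $B$. Let $u$ be the
number of uncovered edges, written $\sum_e p_e$ in \cite{Hunt18}. We count
$(x,y)$ and $(y,x)$ as one edge; counting them separately would only weaken the
bound. The \emph{bottleneck ratio} of $B$ and the \emph{entrance distribution}
on $B$ are
\[
\Phi=\mathbb{P}(X_1\in A\mid X_0\in B),\qquad
\Psi(b)=\mathbb{P}(X_1=b\mid X_0\in A,\ X_1\in B).
\]
These are $\Phi(B)$ and $\Psi_B$ in \cite{Hunt18}. Irreducibility gives
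$\Phi>0$. We have
\begin{equation}\label{E:flow}
\mathbb{P}(X_0\in B,\ X_1\in B)=\pi(B)(1-\Phi),\qquad
\mathbb{P}(X_0\in A,\ X_1\in B)=\pi(B)\Phi .
\end{equation}
The first equality is the definition of $\Phi$, and the second follows because
the two probabilities add up to $\mathbb{P}(X_1\in B)=\pi(B)$.

The \emph{accessibility} of a node $i\in B$ is
\[
d(i,A)=\sum_{b\in B}\Psi(b)\,\mathbb{P}_b(T_i<T_A)=\mathbb{P}_\Psi(T_i<T_A).
\]
It is positive, since a shortest path from $A$ to $i$ enters $B$ at its first
step and stays there. Hunt's bound \cite[Corollary~1]{Hunt18}, stated there for
reversible chains without self-loops, is
\begin{equation}\label{E:hunt}
F(A)\le N-|A|+\frac{u}{\Phi}\sum_{i\in B}\frac{1}{d(i,A)} .
\end{equation}

\section{An upper bound for $F$}

\subsection{The bound for a general set}\label{S:general}

\begin{theorem}\label{T:main}
For a finite irreducible Markov chain, a nonempty proper subset $A$ of its
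nodes, and a node $i\notin A$,
\begin{equation}\label{E:main}
\mathbb{E}_i[T_A]\le 1+\frac{1-\Phi}{\Phi\,d(i,A)} .
\end{equation}
\end{theorem}
\textbf{Proof:} For integers $s,t\ge0$, let $C_{s,t}$ be the event that the
stationary walker
\begin{enumerate}
\item[(a)] steps from $A$ into $B$, arriving at time $-t-s$;
\item[(b)] from then on first reaches $i$ at time $-t$, without having returned
to $A$;
\item[(c)] remains in $B$ for $t+1$ further steps, that is, through time $1$.
\end{enumerate}
By \eqref{E:flow} and the Markov property at the times $-t-s$ and $-t$,
\[
\mathbb{P}(C_{s,t})=\pi(B)\Phi\cdot\mathbb{P}_\Psi(T_i=s<T_A)\cdot
\mathbb{P}_i(T_A>t+1).
\]
These events are disjoint, because the path determines $s$ and $t$: the last
visit to $A$ before time $0$ is at $-t-s-1$, and the next visit to $i$ is at
$-t$. Each of them implies $X_0,X_1\in B$. Summing over $s$ and $t$ therefore
gives
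\[
\pi(B)\Phi\cdot d(i,A)\cdot\bigl(\mathbb{E}_i[T_A]-1\bigr)
\ \le\ \mathbb{P}(X_0,X_1\in B)\ =\ \pi(B)(1-\Phi),
\]
which is \eqref{E:main}. $\Box$

\begin{corollary}\label{C:F}
For a finite irreducible Markov chain and a nonempty proper subset $A$ of its
nodes,
\begin{equation}\label{E:F}
F(A)\le N-|A|+\frac{1-\Phi}{\Phi}\sum_{i\in B}\frac{1}{d(i,A)} .
\end{equation}
Moreover $1-\Phi\le\min(1,u)$, so Hunt's bound \eqref{E:hunt} holds.
\end{corollary}
\textbf{Proof:} Sum \eqref{E:main} over $i\in B$. The number $1-\Phi$ is a
probability, and it is zero when there is no uncovered edge. $\Box$

\medskip\noindent
\textbf{REMARK:} Hunt also states a bound for a single node,
$\mathbb{E}_i[T_A]\le 1+u_i/(\Phi\,d(i,A))$, where $u_i$ is the number of edges
in the connected component of $B$ that contains $i$. This too follows from
\eqref{E:main} when $u_i\ge1$. When $u_i=0$, the walk from $i$ enters $A$ at its
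first step and both sides equal $1$.

\subsection{Quality of the bound}\label{S:quality}
Recall that $A$ is a vertex cover when $u=0$. Hunt noted that \eqref{E:hunt} is
then an equality. The events $C_{s,t}$ also yield the converse.

\begin{proposition}\label{P:equality}
In the setting of Corollary~\ref{C:F}, suppose there are no self-loops. Then
each of \eqref{E:hunt} and \eqref{E:F} is an equality if and only if $A$ is a
vertex cover.
\end{proposition}
\textbf{Proof:} For a vertex cover, $F(A)$ and both bounds equal $N-|A|$.
Otherwise choose an uncovered edge $(x,y)$, take a shortest path from $A$ to
$x$, and append $y$. The first three nodes of the result are some $a\in A$ and
distinct $b,i\in B$. The event $\{X_{-1}=a,\ X_0=b,\ X_1=i\}$ has positive
probability and implies $X_0,X_1\in B$. It meets none of the events $C_{s,t}$
for the node $i$, since on $C_{s,t}$ the condition $X_{-1}\in A$ forces $s=t=0$
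and hence $X_0=i$. Thus \eqref{E:main} is strict for this $i$, and so are
\eqref{E:F} and \eqref{E:hunt}. $\Box$

\medskip
For the uniform random walk on a connected simple graph, let $|\partial B|$ be
the number of edges between $A$ and $B$. Then
$\Phi=|\partial B|/(2u+|\partial B|)$, and the coefficient of the sum in
\eqref{E:F} is $2u/|\partial B|$. The coefficient in \eqref{E:hunt} is
$u+|\partial B|/2$ times this.

As an example, let $B$ be a clique on $n\ge3$ nodes, and let $A$ be one further
node joined only to $b\in B$. Here $\Phi=1/(n^2-n+1)$ and $\Psi$ is
concentrated at $b$, so $d(b,A)=1$. From any other clique node, the mean time
to reach $b$ is $n-1$. Conditioning on the first step gives
$\mathbb{E}_b[T_A]=1+\frac{n-1}{n}\bigl(n-1+\mathbb{E}_b[T_A]\bigr)$. Hence
\[
\mathbb{E}_b[T_A]=n^2-n+1,\qquad F(A)=n^3-n+1 .
\]
For $i\in B\setminus\{b\}$, a walker at a third clique node is equally likely
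to reach $i$ or $b$ first. Thus $d=d(i,A)$ satisfies
$d=\frac1n+\frac{n-2}{n}\cdot\frac{1+d}{2}$, and $d=n/(n+2)$. The right side of
\eqref{E:F} is then $n^3+n^2-3n+2$, which is asymptotic to $F(A)$ as
$n\to\infty$. The right side of \eqref{E:hunt} is asymptotic to $n^5/2$.

\subsection{Connections with Kac's formula and effective resistance}
\label{S:connections}
The formula that \cite{Hunt18} imports from \cite{Basu} is
$\mathbb{E}_\Psi[T_A]=1/\Phi$, a form of Kac's formula. We did not use it, but
its classical proof shows where our events come from. Up to a null set,
$\{X_0\in B\}$ is partitioned according to the time $-t-1$ of the last visit to
$A$. Therefore
\[
\pi(B)=\sum_{t\ge0}\pi(B)\Phi\,\mathbb{P}_\Psi(T_A>t)
=\pi(B)\Phi\,\mathbb{E}_\Psi[T_A].
\]
The events $C_{s,t}$ record in addition the first visit to $i$. The factor $u$
arises in \cite{Hunt18} because the cut at that visit is applied to each edge
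separately, after which each crossing count is bounded by the whole of $T_A$.

When the chain is reversible, the accessibility has an electrical meaning. Give
the edge $(x,y)$ conductance $\pi(x)P(x,y)$, and let $T_i^+$ be the first
positive time at which the walk is at $i$. The effective resistance $R(i,A)$
between $i$ and $A$ satisfies $1/R(i,A)=\pi(i)\,\mathbb{P}_i(T_A<T_i^+)$
\cite[Chapter~2]{LyonsPeres}. Now $\pi(B)\Phi\,d(i,A)$ is the sum of the
stationary probabilities of the paths from $A$ to $i$ whose interior avoids
$A\cup\{i\}$. Reversing these paths shows that
$\pi(B)\Phi\,d(i,A)=1/R(i,A)$, and \eqref{E:main} becomes
\[
\mathbb{E}_i[T_A]\le 1+\pi(B)(1-\Phi)\,R(i,A).
\]
So for reversible chains, Theorem~\ref{T:main} is a slight refinement of the
known estimate $\mathbb{E}_i[T_A]\le\pi(B)R(i,A)$, which is usually obtained
from the expression for hitting times in terms of voltages
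\cite{Tetali}, \cite[Chapter~2]{LyonsPeres}.

\section{Conclusion}
Hunt's bound on $F(A)$ follows from one observation about the stationary walk.
The steps taken outside $A$ after a visit to $i$, and before the next return to
$A$, are among all the steps taken outside $A$. Comparing the two frequencies
proves the bound for every finite irreducible chain and every nonempty proper
set $A$, with $1-\Phi$ in place of the number of uncovered edges. The
bottleneck ratio and the accessibilities thus suffice by themselves to bound the
expected first hitting times to the stubborn nodes.

\begin{thebibliography}{99}

\bibitem{AldousFill} D.~Aldous and J.~A.~Fill, \emph{Reversible Markov Chains
and Random Walks on Graphs}, unfinished monograph, 2002, recompiled 2014.

\bibitem{Basu} R.~Basu, J.~Hermon and Y.~Peres, Characterization of cutoff for
reversible Markov chains, \emph{Ann. Probab.} 45 (2017), 1448--1487;
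arXiv:1409.3250.

\bibitem{Borkar} V.~S.~Borkar, J.~Nair and N.~Sanketh, Manufacturing consent,
\emph{48th Annual Allerton Conference}, 2010, 1550--1555.

\bibitem{Clark} A.~Clark, B.~Alomair, L.~Bushnell and R.~Poovendran, Minimizing
convergence error in multi-agent systems via leader selection: a supermodular
optimization approach, \emph{IEEE Trans. Automat. Control} 59 (2014),
1480--1494.

\bibitem{DeGroot} M.~H.~DeGroot, Reaching a consensus, \emph{J. Amer. Statist.
Assoc.} 69 (1974), 118--121.

\bibitem{Hunt17} F.~Y.~Hunt, Finding optimal sinks for random walkers in a
network, arXiv:1704.02365, 2017.

\bibitem{Hunt18} F.~Y.~Hunt, Using first hitting times to find sets that
maximize the convergence rate to consensus, arXiv:1812.08881, 2018.

\bibitem{Kac} M.~Kac, On the notion of recurrence in discrete stochastic
processes, \emph{Bull. Amer. Math. Soc.} 53 (1947), 1002--1010.

\bibitem{LyonsPeres} R.~Lyons and Y.~Peres, \emph{Probability on Trees and
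Networks}, Cambridge University Press, 2016.

\bibitem{Tetali} P.~Tetali, Random walks and the effective resistance of
networks, \emph{J. Theoret. Probab.} 4 (1991), 101--109.

\end{thebibliography}

\end{document}
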